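# Favoritism in a discontinuous symmetric $N$-player game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-sum $N$-player silent duel, in which each player chooses his own risk of elimination and the boldest survivor wins. In its symmetric Nash equilibrium every player has expected gain zero. We ask how much one player can be helped by an adviser who can only make private recommendations that the players are willing to follow. If the players must decide whether to follow before hearing their recommendations (coarse correlated equilibrium), we show that the favorite's largest gain is $\log\log N+O(1)$ times his stake as $N\to\infty$. If they decide afterwards (correlated equilibrium), his largest gain is positive for every $N\geq3$, although it vanishes for $N=2$, and it stays bounded as $N\to\infty$. We also show that a coalition of all his opponents can hold a single player to a winning probability $1/(N+\frac12\log N+O(1))$, and no lower.

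## 1. Introduction

Mean-field descriptions of large systems treat the components as independent, and their validity depends on how much correlations can change. The same issue arises in game theory. A Nash equilibrium presupposes that the players randomize independently. Competitors in a race, however, may talk before the start or listen to the same coach, and symmetric rules then need not produce equal chances.

We study this effect in the following game between players $j=1,\ldots,N$.

1. Player $j$ selects a risk $x_j\in[0,1]$.
2. He is eliminated with probability $x_j$, independently of the others.
3. The survivor with the largest risk wins, ties being settled by a fair lottery. If nobody survives, the lottery is among all $N$ players.
4. Each player stakes one unit and the winner collects all stakes.

If $P_j(x_1,\ldots,x_N)$ is the probability that player $j$ wins, his expected gain is $NP_j-1$.

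For $N=2$ this is the classical silent duel [1]. Hilhorst and Appert-Rolland [2] found a symmetric Nash equilibrium for all $N$, and Alpern and Howard [3] found the unique symmetric equilibrium for a general consolation prize. The variant in which nobody wins when all are eliminated had been solved earlier [4–6]. In these solutions the players act independently.

Suppose now that an adviser draws $x=(x_1,\ldots,x_N)$ from a publicly known joint law, which we call a *scheme*, and privately recommends $x_j$ to player $j$. He makes no payments and has no influence on the eliminations. How much can he do for player 1?

We write $\langle\cdot\rangle$ for the average over the scheme, $u_j=\langle P_j\rangle$, and $x_{-j}$ for the risks of the players other than $j$. A scheme is a *correlated equilibrium* [7] if

$$\langle P_j(\varphi(x_j),x_{-j})\rangle\le u_j \tag{1.1}$$

for all $j$ and all measurable $\varphi:[0,1]\to[0,1]$. It is a coarse correlated equilibrium [8], or *coarse equilibrium* for short, if (1.1) holds for all constant $\varphi$. In the first case a player may disobey after hearing his recommendation, and in the second he must decide beforehand.

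Let $\Gamma_N^{\rm corr}\le\Gamma_N^{\rm coarse}$ be the suprema of the gain $Nu_1-1$ over these two classes. Let also

$$w_N=\sup_f\ \inf_{x_2,\ldots,x_N}\int P_1(x_1,\ldots,x_N)\,f(dx_1),$$

with $f$ running over all mixed strategies, be the winning probability that a player can secure against a coalition of all the others.

For $N=2$ the classical strategy secures $\frac12$, so that $\Gamma_2^{\rm corr}=\Gamma_2^{\rm coarse}=0$. We will prove that

$$1/w_N=N+\tfrac12\log N+O(1),\qquad N\to\infty, \tag{1.2}$$

$$\Gamma_N^{\rm coarse}=\log\log N+O(1),\qquad N\to\infty, \tag{1.3}$$

$$\Gamma_N^{\rm corr}<23\quad\text{for all sufficiently large }N, \tag{1.4}$$

$$\Gamma_N^{\rm corr}>0\quad\text{for every }N\ge3. \tag{1.5}$$

The next two subsections place these statements in context.

### 1.1 Correlated play in discontinuous games

The closest earlier results that we know of concern auctions. Pavlov [9] showed that in all-pay auctions with three or more symmetric bidders, correlated equilibria may pay the bidders more than Nash equilibria do. Feldman, Lucier, and Nisan [10] showed that in first-price auctions coarse equilibria produce new outcomes, whereas correlated equilibria only mix Nash outcomes. We borrow from them the device of bounding the law of the winning score through the deviations of the worst-off player. Bidders can gain at the expense of the seller, while here the favorite must be paid by the other players.

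Rudov, Sandomirskiy, and Yariv [11] proved that in a generic finite game a Nash equilibrium with three or more randomizing players is not payoff-extreme among correlated equilibria. This makes (1.5) plausible but does not imply it, since our game is neither finite nor generic. Abraham [12] examined correlated equilibria numerically in a variant of the duel with a penalty for elimination.

A coalition of $N-1$ players acts as one duelist with $N-1$ bullets. Duels with several bullets were solved by Restrepo [13], and the "ladder" of section 3.2 is an adaptation of his strategy. To our knowledge the quantities $\Gamma_N$ have not been studied before.

### 1.2 Large-$N$ behavior

By (1.2), a conspiracy of all opponents is worth only $\frac12\log N$ additional independent opponents. In a coarse equilibrium no player can therefore lose more than about $(\log N)/2N$, and one might expect the favorite to collect the total, $\frac12\log N$.

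Equation (1.3) shows that he can collect only the logarithm of this amount. Roughly speaking, he profits from a fluctuation in the density of his opponents that is invisible to anyone who opts out of the scheme. Such fluctuations use up players. The $\frac12\log N$ players that coordination makes available suffice to create them for survival probabilities between $1/\log N$ and $1$, and each factor $\mathrm e$ in that range yields one unit of gain. When the players may react to their recommendations, the fluctuations are suppressed scale by scale, which leads to (1.4).

## 2. Winning probabilities and a sum rule

### 2.1 Winning probability in a single round

We describe a player by his *score* $y=1/(1-x)\in[1,\infty]$, so that he survives with probability $1/y$. For $1\le s<\infty$ let

$$\kappa(s,y)=\begin{cases}1-1/y,&y>s,\\ 1,&y\le s,\end{cases}\qquad H(s)=\prod_{k=1}^N\kappa(s,y_k), \tag{2.1}$$

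and let $H_j(s)$ be the same product without the factor $k=j$. Thus $H(s)$ is the probability that no survivor has a score above $s$. It is positive, nondecreasing, and right-continuous.

If player $j$ chooses the score $s$ and is not tied with anyone, then

$$P_j(s,y_{-j})=\frac{H_j(s)}{s}+\frac1N\Big(1-\frac1s\Big)\prod_{k\ne j}x_k, \tag{2.2}$$

where the first term is zero for $s=\infty$. Ties can only lower the first term. Since $\prod_{k\ne j}x_k\le H_j(1)$, we have in all cases

$$P_j(s,y_{-j})\le \frac{H_j(s)}{s}+\frac{H_j(1)}{N},\qquad P_j(s',y_{-j})\ge\frac{H_j(s)}{s'}\quad(s'>s). \tag{2.3}$$

### 2.2 The sum rule

Define

$$\ell(s)=-\log\Big(1-\frac1s\Big)=\int_s^\infty\frac{dt}{t(t-1)},\qquad \mu(s)=\frac1{\ell(s)},\qquad\mu(1)=0 .$$

Then $-\log H(s)=\sum_{y_k>s}\ell(y_k)$. When this is integrated against $d\mu(s)$, every player with $1<y_k<\infty$ contributes exactly 1, and the others contribute 0. Hence, for every choice of scores,

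$$-\int_1^\infty\log H\,d\mu\le N,\qquad -\int_1^\infty\log H_j\,d\mu\le N-1. \tag{2.4}$$

The function $\mu(s)$ is the logarithmic mean of $s-1$ and $s$, and so lies between their geometric and arithmetic means. This gives

$$s-\frac12-\frac1{2s}\le\sqrt{s(s-1)}\le\mu(s)\le s-\frac12,\qquad \mu'(s)=\frac{\mu(s)^2}{s(s-1)}\ge1. \tag{2.5}$$

It follows that the function

$$\Phi(b)=\int_1^b\log\frac bs\,d\mu(s)=\int_1^b\frac{\mu(s)}s\,ds$$

satisfies

$$b-\tfrac12\log b-\tfrac32\le\Phi(b)\le b-\tfrac12\log b-1. \tag{2.6}$$

## 3. One player against all others

### 3.1 A safe strategy

Let $\beta$ solve $\Phi(\beta)=N-1$. By (2.6), $\beta\ge N$ and $\beta=N+\frac12\log N+O(1)$. We call *safe* the strategy that draws the score from the law $d\mu/\mu(\beta)$ on $[1,\beta]$.

Fix the scores of the opponents of player $j$. The inequality $z\ge1+\log z$ and the sum rule (2.4) give

$$\int_1^\beta\frac{\beta H_j(s)}{s}\,d\mu(s)\ge\mu(\beta)+\Phi(\beta)-(N-1)=\mu(\beta).$$

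Ties have probability zero under the safe strategy. By (2.2), it therefore *wins with probability at least $1/\beta$ against every choice of the opponents*. In particular $w_N\ge1/\beta$.

### 3.2 The ladder

Given $c_0\ge1$ and $0\le\gamma<\frac12$, define

$$c_k=1+\sqrt{c_{k-1}^2+1-2\gamma},\qquad k=1,\ldots,n .$$

Then $\frac12(c_k^2-c_{k-1}^2)=c_k-\gamma$, so $y/(c_k-\gamma)$ is a probability density on $[c_{k-1},c_k]$. A *ladder* consists of $n$ players, its *rungs*, who draw their scores independently from these $n$ densities.

For $s\in[c_{k-1},c_k]$ the $k$th rung has $\langle\kappa(s,y)\rangle=(s-\gamma)/(c_k-\gamma)$. The product $H_{\rm lad}$ of the factors $\kappa$ of all rungs therefore has a telescoping average,

$$\langle H_{\rm lad}(s)\rangle=\frac{s-\gamma}{c_n-\gamma},\qquad c_0\le s\le c_n. \tag{3.1}$$

This average is constant for $s\le c_0$ and equals 1 for $s\ge c_n$.

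To estimate $c_n$ we note that

$$c_k-c_{k-1}-1=\frac{1-2\gamma}{c_k-1+c_{k-1}}\in[0,\tfrac12].$$

This quantity equals $(\frac12-\gamma)\log(c_k/c_{k-1})+O(c_{k-1}^{-2})$. The errors are summable because $c_{k-1}\ge k$. Hence, uniformly in $c_0$ and $\gamma$,

$$c_n=c_0+n+(\tfrac12-\gamma)\log(c_n/c_0)+O(1). \tag{3.2}$$

Now let the opponents of player 1 form a ladder with $c_0=1$, $\gamma=0$, and $n=N-1$. By (2.3) and (3.1), every score wins with probability at most $(1+1/N)/c_{N-1}$. Thus $c_{N-1}/(1+1/N)\le1/w_N\le\beta$, and (3.2) proves (1.2).

## 4. Coarse equilibria

### 4.1 Upper bound on the gain

Consider any coarse equilibrium and set

$$Z(s)=\frac{NH(s)}s,\qquad Z^*=\sup_{s\ge1}Z(s).$$

Some player $j$ has $u_j\le1/N$. By (2.3), a deviation to $s'>s$ would give him at least $\langle H(s)\rangle/s'$. Letting $s'\downarrow s$ we obtain

$$\langle Z(s)\rangle\le1,\qquad s\ge1. \tag{4.1}$$

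Since $H_1(y_1)=H(y_1)$ for finite $y_1$, and $\prod_kx_k\le H(1)$, the right side of (2.2) yields

$$Nu_1\le\langle Z^*\rangle+\langle H(1)\rangle\le\langle Z^*\rangle+1/N. \tag{4.2}$$

We measure the fluctuations of $Z$ by $D(z)=z-1-\log z\ge0$. Because $D'\ge\frac12$ on $[2,\infty)$,

$$(z-2)_+\le2D(z). \tag{4.3}$$

Using successively $\mu'\ge1$, (4.1), (2.4), and (2.6), we find

$$\int_1^N\langle D(Z(s))\rangle\,ds\le-\int_1^N\langle\log Z\rangle\,d\mu\le N-\Phi(N)\le J, \tag{4.4}$$

where $J=\frac12\log N+\frac32$. We treat the scores below and above $J$ separately.

Any nondecreasing $F\ge0$ satisfies

$$\sup_{1\le t\le K}\frac{F(t)}t\le\frac{F(K)}K+\int_1^K\frac{F(s)}{s^2}\,ds, \tag{4.5}$$

as one sees by writing $1/t=1/K+\int_t^Ks^{-2}ds$. With (4.1) this gives $\langle\sup_{t\le J}Z(t)\rangle\le1+\log J$.

For $t\ge J$ we use that $Z(s)\ge Z(t)/2$ on $[t,2t]$, and that $Z(s)\le1$ for $s\ge N$. Hence

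$$Z(t)\le4+\frac2J\int_1^N(Z(s)-2)_+\,ds .$$

By (4.3) and (4.4) the right side has average at most 8. Equation (4.2) now gives

$$\Gamma_N^{\rm coarse}\le\log\big(\tfrac12\log N+\tfrac32\big)+9. \tag{4.6}$$

### 4.2 A scheme that favors player 1

Let $N$ be large and put $L=\lfloor\frac1{20}\log N\rfloor$ and $\gamma=\frac25$. The adviser draws a threshold $\tau\in[2,L]$ with

$${\rm Prob}(\tau\le s)=\frac{s}{L+s},\qquad2\le s<L,$$

the remaining mass being at $L$. He assigns the following roles.

- A *pack* contains two players for each $k=2,\ldots,L$. Both receive the score $\min(k,\tau)$.
- A ladder with parameters $c_0=L$ and $\gamma$ contains $n=N+1-2L$ players.
- Player 1 receives the score $(1+1/L)\tau$, just ahead of the pack.

The roles in the pack and the ladder are distributed among players $2,\ldots,N$ by a uniformly random bijection. The threshold, the ladder scores, and the bijection are independent. By (3.2),

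$$B\equiv c_n-\gamma=N+\big(\tfrac1{20}+o(1)\big)\log N. \tag{4.7}$$

The factor that the pack contributes to $H_1(s)$ is 1 if $s\ge\tau$. If $s<\tau$ it is at most

$$\prod_{s<k\le L}(1-1/k)^2\le(s/L)^2 .$$

For $t=s/L<1$ we have ${\rm Prob}(\tau\le s)\le t/(1+t)$. The average of the pack's factor is therefore at most $(t+t^2)/(1+t)=t$. Combining this with (3.1) we obtain, for all $s\geq1$,

$$\frac{\langle H_1(s)\rangle}s\le\frac1B\Big(1-\frac\gamma\sigma\Big),\qquad\sigma\equiv\max(s,L). \tag{4.8}$$

Player 1 wins whenever he survives and all rungs are eliminated. Hence

$$u_1\ge\frac{L-\gamma}{(L+1)B}\Big\langle\frac L\tau\Big\rangle,\qquad \Big\langle\frac L\tau\Big\rangle\ge\int_{2/L}^1\frac{dt}{t(1+t)^2}\ge\log\frac L2-2 .$$

On the other hand his score is at most $L+1$, so (2.3), (4.5), and (4.8) give $u_1\le(2+\log(L+1))/B$. Consequently

$$Nu_1=\log\log N+O(1). \tag{4.9}$$

### 4.3 Completing the proof

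It remains to show that nobody gains by opting out. A player $j\ge2$ who does so vacates his role, and this helps him. We have $H_j(s)\le H_1(s)/\kappa(s,y_j)$, and $H_1$ does not depend on the bijection. Averaging first over the bijection, we get

$$\langle H_j(s)\rangle\le\Big\langle H_1(s)\Big[1+\frac{S(s)}{N-1}\Big]\Big\rangle,\qquad S(s)=\sum_{k\ge2:\ y_k>s}\frac1{y_k-1}. \tag{4.10}$$

The pack contributes at most $2L$ to $S(s)$ if $s<L$, and nothing otherwise. In both cases it contributes at most $2L^2/(\sigma-1)$.

Next list the rungs above $s$ in increasing order. The ladder intervals have length at least 1, so the $r$th of these rungs has a score between $\sigma+\max(r-2,0)$ and $c_n$. The first two contribute at most $2/(\sigma-1)$. The others, if there are any, contribute at most

$$\int_\sigma^{c_n}\frac{dt}{t-1}\le\frac{c_n}{\mathrm e\,(\sigma-1)},$$

where we used $\log z\le z/\mathrm e$. Now $\sigma\ge L\to\infty$, $c_n/N\to1$, and $1/\mathrm e<\gamma$. Therefore, for $N$ large enough and all $s$,

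$$S(s)\le\frac{2L^2+2+c_n/\mathrm e}{\sigma-1}\le\frac{\gamma(N-1)}\sigma .$$

Together with (4.8) and (4.10) this shows that $\langle H_j(s)\rangle\le s/B$ for every $j$, including $j=1$. By (2.3) and (4.7), any constant deviation wins with probability at most

$$\frac{1+1/N}B=\frac1N-\Big(\frac1{20}+o(1)\Big)\frac{\log N}{N^2}.$$

By (4.9), following the scheme gives $u_1>1/N$ to the favorite, and

$$\frac{1-u_1}{N-1}=\frac1N-O\Big(\frac{\log\log N}{N^2}\Big)$$

to each of the others. The scheme is thus a coarse equilibrium for all large $N$. Equations (4.6) and (4.9) prove (1.3).

## 5. Correlated equilibria

### 5.1 Upper bound on the gain

In a correlated equilibrium, player $j$ cannot gain by switching to a fixed score whenever his recommendation lies in a given Borel set. Averaging the new score over the safe strategy of section 3.1, we find

$$\langle\chi(y_j)\rangle\le\beta\,\langle\chi(y_j)P_j\rangle$$

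for indicator functions $\chi$, and hence for all measurable $\chi\ge0$.

Fix $s\in[2,N]$. Take $\chi(y)=\ell(y)$ for $y>s$ and $\chi(y)=0$ otherwise, and sum over $j$. This gives

$$-\langle\log H(s)\rangle\le\beta X, \tag{5.1}$$

where $X$ is the expected value of $\chi$ at the winner's score.

Let $g(t)=\langle H(t)\rangle$. By (4.1), $g(t)\le\min(t/N,1)$. All players are eliminated with probability at most $g(1)\le1/N$, and the best survivor has a score in $(s,t]$ with probability $g(t)-g(s)$. Therefore

$$X\le\frac{\ell(s)}N+\int_{(s,\infty)}\ell\,dg=\frac{\ell(s)}N+\int_s^\infty\frac{g(t)-g(s)}{t(t-1)}\,dt .$$

We insert the bound on $g(t)$ and use $1/t\le\ell(t)\le1/(t-1)$:

$$\begin{aligned}NX&\le\ell(s)+\log\frac{N-1}{s-1}+N\ell(N)-s\,\ell(s)\langle Z(s)\rangle\\ &\le\log\frac Ns+1-\langle Z(s)\rangle+\frac3{s-1}.\end{aligned}$$

The last expression is at most $\log N+4$. Substituting in (5.1), with $-\log H(s)=\log(N/s)-\log Z(s)$, we obtain

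$$\langle D(Z(s))\rangle\le\frac3{s-1}+\Big(\frac\beta N-1\Big)(\log N+4)=\frac3{s-1}+O\Big(\frac{\log^2N}N\Big). \tag{5.2}$$

Whereas (4.4) limited only the total amount of fluctuation, (5.2) limits it at each scale.

Since $H$ is nondecreasing, $Z^*\le2\sup_{k\ge1}Z(2^k)$. Using (4.3), and $Z(s)\le1$ for $s\ge N$, we conclude that

$$\langle Z^*\rangle\le4+4\sum_{2\le2^k\le N}\langle D(Z(2^k))\rangle\le4+12\sum_{k\ge1}\frac1{2^k-1}+O\Big(\frac{\log^3N}N\Big).$$

The series is less than $1.61$, so (4.2) proves (1.4).

### 5.2 Joint laws with prescribed conditional averages

To prove (1.5) we will prescribe what each player expects, given his recommendation, and then find a scheme that produces these expectations. This subsection supplies the tool for the second step.

Fix $b\ge4$. For a smooth function $f$ on $[1,b]$ define the transform $\hat f(s)=\int_1^bf(y)\kappa(s,y)\,dy$. Then $f(s)=s\hat f'(s)$ and $\hat f(b)=\int_1^b f$. A smooth $F$ is therefore the transform of $sF'(s)$ if and only if $\Lambda F=0$, where

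$$\Lambda F\equiv\int_1^bsF'(s)\,ds-F(b)=(b-1)F(b)-F(1)-\int_1^bF(s)\,ds .$$

Likewise, a smooth $Q(s_1,s_2,s_3)$ that is annihilated by $\Lambda$ in each variable is the threefold transform of $s_1s_2s_3\,\partial_1\partial_2\partial_3Q$.

**Lemma.** *Let $E_i(t,s)$, $i=1,2,3$, be smooth on $[1,b]^2$. Suppose that*

*(a) $E_i(t,s)=0$ for $s\ge2$, and $\Lambda E_i(\cdot,s)=0$ for all $s$;*

*(b) $E_i(s,s)=A(s)$ does not depend on $i$, and $\sum_i\partial_tE_i(s,s)=A'(s)$.*

*Then there is a smooth $T$ on $[1,b]^3$, annihilated by $\Lambda$ in each variable, such that*

$$T(t,s,s)=E_1(t,s),\quad T(s,t,s)=E_2(t,s),\quad T(s,s,t)=E_3(t,s). \tag{5.3}$$

*Moreover $\|T\|_{C^3}\le C\max_i\|E_i\|_{C^6}$, with $C$ uniform for bounded $b$.*

*Proof.* For an open interval $I\subset(1,4)$ choose a smooth $\omega_I$ with compact support in $I$ and $\Lambda\omega_I=1$. Put $\Pi_IF=F-\omega_I\Lambda F$, so that $\Lambda\Pi_IF=0$. We refer to the three planes in (5.3) as planes 1, 2, and 3.

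We first remove the part of the data with $t\ge3$. Let $\theta$ be smooth, equal to 0 for $t\le2.5$ and to 1 for $t\ge3$. Set $\tilde E_i=\Pi_{(2.5,3)}(\theta E_i)$, where $\theta$ and $\Pi$ act on $t$. Let $\zeta$ be smooth, equal to 1 on $[1,2]$ and to 0 beyond $2.1$. The function

$$\big[\Pi_{(2.1,2.2)}\tilde E_1(s_1,\cdot)\big](s_2)\;\big[\Pi_{(2.2,2.3)}\zeta\big](s_3)$$

is annihilated by $\Lambda$ in each variable, and it equals $\tilde E_1$ on plane 1. It vanishes on planes 2 and 3, because it is supported where $s_1\ge2.5$ and $s_2,s_3\le2.3$. The same construction with permuted variables realizes $\tilde E_2$ and $\tilde E_3$.

The differences $E_i-\tilde E_i$ still satisfy (a) and (b). We may therefore assume that $E_i=0$ for $t\ge3$.

Put $a_i(s)=\partial_tE_i(s,s)$, $\bar s=(s_1+s_2+s_3)/3$, and

$$U=A(\bar s)+\sum_ia_i(\bar s)(s_i-\bar s).$$

By (b), on plane $i$ we have $U=A(s)+a_i(s)(t-s)+O((t-s)^2)$. Taylor's formula then gives $E_i-U=(t-s)^2h_i(t,s)$ on that plane, with $h_i$ smooth. Let $\eta$ be smooth, equal to 1 on $[1,3]$ and to 0 beyond $3.5$. Then

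$$T_0=\eta(s_1)\eta(s_2)\eta(s_3)\Big[U+\sum_{(i,j,k)\ {\rm cyclic}}(s_i-s_j)(s_i-s_k)\,h_i(s_i,s_j)\Big]$$

satisfies (5.3).

Finally take three disjoint intervals $I_1,I_2,I_3\subset(3.5,4)$, and obtain $T$ from $T_0$ by applying $\Pi_{I_i}$ in the variable $s_i$ for each $i$. These operations commute, so $T$ is annihilated by $\Lambda$ in each variable.

On plane 1 the terms containing $\omega_{I_2}(s_2)$ or $\omega_{I_3}(s_3)$ vanish, since the pairwise products of $\omega_{I_2}$, $\omega_{I_3}$, and $\eta$ are zero. What remains is $\Pi_{I_1}E_1$, which equals $E_1$ by (a). The other planes are treated in the same way. All steps are linear, and derivatives are lost only in forming $a_i$ (one) and $h_i$ (two more). This gives the norm bound. ∎

### 5.3 A scheme that favors player 1

Fix $N\ge3$. For small $\varepsilon>0$ let

$$v=\frac{1-\varepsilon}N,\qquad W(s)=\frac vN\big[(N-1)s+1\big],$$

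and define $b$ by $W(b)=1$, so that $b\ge N+1\ge4$. This linear function satisfies

$$\frac{W(s)}s+\Big(1-\frac1s\Big)\frac{W(1)}N=v. \tag{5.4}$$

In view of (2.2), and in the absence of ties, a player who expects $H_j(s)$ to equal $W(s)$ is indifferent among all scores in $[1,b]$.

Choose smooth probability densities $\rho$ and $\rho_+$ with compact supports in $(1,2)$ and $(2,3)$, respectively. Choose also a smooth $\psi$ with values in $[0,1]$ and compact support in $(1,2)$, equal to 1 on the support of $\rho$. Put

$$r(y,s)=s\,\psi(s)\Big[\rho(y)-\rho_+(y)\frac{\hat\rho(s)}{\hat\rho_+(s)}\Big],$$

and let $\hat r(t,s)$ be its transform in the first variable. Since $\psi\rho=\rho$ and $\psi\rho_+=0$,

$$\hat r(s,s)=0,\qquad\partial_t\hat r(s,s)=\rho(s). \tag{5.5}$$

Next define

$$M(s)=W(s)^{\frac1{N-1}}\Big[1+\frac\varepsilon{N-1}\int_s^b\rho(t)\,W(t)^{-\frac N{N-1}}\,dt\Big].$$

Then $M(b)=1$, and differentiation shows that

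$$(MW)'=NM'W+\varepsilon\rho. \tag{5.6}$$

Integrating (5.6) over $[1,b]$ gives

$$1-vM(1)=v\Big[(N-1)\int_1^bsM'\,ds+1-M(1)\Big]+\varepsilon,$$

whence $\int_1^bsM'ds=1$, that is, $\Lambda M=0$. For small $\varepsilon$ the function $m(s)=sM'(s)$ is bounded below by a positive constant independent of $\varepsilon$. It is thus a probability density with transform $M$. At $\varepsilon=0$ it is the Nash equilibrium of [2], expressed in scores.

We apply the lemma to

$$E_i(t,s)=M(s)^{3-N}\big[M(t)W(s)+\varepsilon\,\delta_{i1}\hat r(t,s)\big]-M(t)M(s)^2 .$$

Condition (a) holds because $M^{N-1}=W$ and $\psi=0$ for $s\ge2$, and because $M$ and $\hat r(\cdot,s)$ are transforms. For condition (b), equation (5.5) gives $A=M^{4-N}W-M^3$. By (5.5) and (5.6), both $A'$ and $\sum_i\partial_tE_i(s,s)$ equal

$$M^{3-N}(3M'W+\varepsilon\rho)-3M^2M'.$$

The $E_i$ and their derivatives are $O(\varepsilon)$, so $\|T\|_{C^3}=O(\varepsilon)$. The function

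$$Q=M(s_1)M(s_2)M(s_3)+T$$

is therefore the transform of a function $q=m(y_1)m(y_2)m(y_3)+O(\varepsilon)$. For small $\varepsilon$ this function is positive, and its integral is $Q(b,b,b)=1$.

The scheme draws $(y_1,y_2,y_3)$ from $q$, and the remaining scores independently from $m$.

### 5.4 Completing the proof

Let $R_j(y,s)$ be the density of $y_j$ at $y$, multiplied by the conditional average of $H_j(s)$ given $y_j=y$. Then

$$R_1(y,s)=M(s)^{N-3}\,y\,\partial_yQ(y,s,s),$$

and similarly for $j=2,3$. For $j\ge4$ we have $R_j(y,s)=m(y)Q(s,s,s)M(s)^{N-4}$. By (5.3), in all cases

$$R_j(y,s)=m(y)W(s)+\varepsilon\,\delta_{j1}\,r(y,s),\qquad1\le y,s\le b .$$

Setting $s=b$ shows that every player has the marginal density $m$.

The scheme has a density, so ties have conditional probability zero and $\prod_{k\ne j}x_k=H_j(1)$ almost surely. Suppose that player $j$ is recommended $y$ and plays $s\in[1,b]$. By (2.2), (5.4), and $r(y,1)=0$, he wins with probability

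$$v+\delta_{j1}\frac{\varepsilon\,\psi(s)}{m(y)}\Big[\rho(y)-\rho_+(y)\frac{\hat\rho(s)}{\hat\rho_+(s)}\Big]\ \le\ v+\delta_{j1}\frac{\varepsilon\rho(y)}{m(y)},$$

and equality holds at $s=y$. A score $s>b$ wins with probability $1/s+(1-1/s)v/N$, which is less than $v$.

No player can therefore improve on his recommendation, and the scheme is a correlated equilibrium. It has $u_1=v+\varepsilon$, so the favorite gains $(N-1)\varepsilon>0$. This proves (1.5).

## 6. Conclusion

Advice alone can bias the symmetric $N$-player silent duel as soon as $N\ge3$. In the scheme of section 5.3 the bias cannot even be seen in the risks taken by the individual players, which all have the same distribution. How large the bias can be depends on when the players may disobey: the favorite's largest gain is $\log\log N+O(1)$ in coarse equilibria and is bounded in correlated equilibria. Both upper bounds derive from the sum rule (2.4), which expresses the independence of the eliminations.

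We have not optimized the constants, and the scheme of section 4.2 requires extremely large $N$. The admissible $\varepsilon$ in section 5.3 depends on $N$. We have therefore not determined whether $\Gamma_N^{\rm corr}$ stays bounded away from zero as $N\to\infty$.
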